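# Robust Projection Learning: The Fourier Dictionary Breaks Down at √2 − 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection learning predicts a function through its coefficients on a dictionary. It can be trained with a robust integral loss such as logcosh, yet its predictions are scored in mean squared error. We determine what this mismatch costs as the dictionary grows. With a Fourier dictionary, the robust fit stays within a constant factor of the best mean squared error, uniformly in the number of atoms, if and only if the outlier probability is below $\sqrt2-1$. In $\mathsf L^p$ the threshold is $\sin\frac{\pi}{2p}/(1+\sin\frac{\pi}{2p})$, and beyond it we find the exact exponent at which the error grows. In particular, best $\mathsf L^1$ trigonometric approximants are near-best in every $\mathsf L^p$, $1<p<\infty$. Wavelets have threshold $1/2$, whereas some bounded orthonormal dictionaries fail without any outliers. Finite sample bounds follow for robust curve fitting and for kernel-based projection learning.

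## 1 INTRODUCTION

Curves recorded by sensors are rarely clean: isolated measurements fail, and whole recordings can be erroneous. In functional output regression, a common remedy is to replace the square loss with the integral of a robust scalar loss. Projection learning (PL; Bouche et al., 2021) is well suited to this. It predicts coefficients on a dictionary of $d$ functions and applies the loss to the reconstructed curve. In their robustness study, Bouche et al. combine its kernel version (KPL) with a Fourier dictionary and the logcosh loss, and they report mean squared errors (MSE). Their excess risk bounds concern the square loss only.

Such a model is trained essentially in $\mathsf L^1$ and scored in $\mathsf L^2$. The known analysis of $\mathsf L^1$ curve fitting bounds the $\mathsf L^1$ error for any outlier probability $\varepsilon<1/2$ and then changes norms (Kane et al., 2017). For the MSE this costs a factor $d$, and $d$ has to grow if the approximation error is to vanish. Section 5 discusses earlier work in more detail.

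We ask *for which $\varepsilon$ robust training is within a constant factor of the best MSE the dictionary allows, whatever its size*. One might expect the factor $d$ to be either always present or always removable. For the Fourier dictionary neither is true. The loss is bounded for $\varepsilon<\sqrt2-1\approx0.414$ and unbounded from that value on, although at each fixed $d$ the classical breakdown point is $1/2$.

**Contributions.** We find the threshold in every $\mathsf L^p$ and the exact growth exponent above it, for a class of losses containing the absolute, Huber and logcosh losses. The upper bound rests on a new inequality between a trigonometric polynomial and a bounded function with no low frequencies. The lower bound is an explicit corruption of a single cosine. We then show that the threshold depends on the dictionary, and we derive finite sample bounds.

**Notations and context.** Output functions are defined on $\Theta=\mathbb R/2\pi\mathbb Z$. Integrals without a stated domain and the norms $\|\cdot\|_p$ refer to the uniform probability on $\Theta$. For $N\ge1$, $\mathcal T_N$ is the space of real trigonometric polynomials of degree at most $N$, that is, the span of the Fourier dictionary with $d=2N+1$ atoms. We write $s\perp V$ if $\int sv=0$ for all $v\in V$. Constants $C$ may change from line to line and never depend on $N$.

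## 2 ROBUST PROJECTION LEARNING

### 2.1 Losses and corruptions

When the hypothesis class is rich, the population PL problem separates across inputs. We therefore fix an input and leave the conditioning implicit until Section 4.2. Let $Y$ be the clean output function, $Z$ the one used for training, and $\rho$ the ground loss applied to residuals.

**Assumption 2.1.** *The function $\rho$ is convex, and for some $\omega\ge0$ we have $|t|-\omega\le\rho(t)\le|t|$ for all $t\in\mathbb R$.*

*Remark.* Such a loss is 1-Lipschitz. Examples are the absolute loss ($\omega=0$), the Huber loss normalized to slope one, and the logcosh loss $\gamma^{-1}\log\cosh(\gamma t)$, for which $\omega=\gamma^{-1}\log 2$.

**Assumption 2.2.** *The random functions $Y,Z$ are jointly measurable, $\mathbb E\|Y\|_1<\infty$, and $\mathbb P[Z(\theta)\ne Y(\theta)]\le\varepsilon<1/2$ for almost every $\theta$.*

*Remark.* This covers both local outliers and the replacement of whole curves. The corrupted values are arbitrary.

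### 2.2 The price of robustness

The robust risk and the clean error of a prediction $u$ are
$$
\mathcal J(u):=\mathbb E\int[\rho(u-Z)-\rho(-Z)],\qquad \mathcal E_p(u):=\big(\mathbb E\|Y-u\|_p^p\big)^{1/p},
$$
with an essential supremum for $p=\infty$. Thus $\mathcal E_2^2$ is the MSE. On a dictionary with span $V\subset\mathsf L^\infty$, PL targets a minimizer $u^*$ of $\mathcal J$ over $V$.

**Definition 2.1. (Price of robustness)** For a given $\rho$, let $\Lambda_p(V,\varepsilon)$ be the least $\Lambda$ such that
$$
\mathcal E_p(u^*)\le\Lambda\Big(\inf_{u\in V}\mathcal E_p(u)+\omega\Big)
$$
for every pair $(Y,Z)$ satisfying Assumption 2.2 and every minimizer $u^*$.

Fix $u_0\in V$. Where $Z=Y$, the difference $\rho(u-Z)-\rho(u_0-Z)$ is at least $|u-u_0|-2|Y-u_0|-\omega$. Elsewhere it is at least $-|u-u_0|$. Hence, almost everywhere on $\Theta$,
$$
\mathbb E[\rho(u-Z)-\rho(u_0-Z)]\ge(1-2\varepsilon)|u-u_0|-\sigma_0,\qquad \sigma_0:=2\,\mathbb E|Y-u_0|+\omega. \tag{1}
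$$
So minimizers exist, and $\|u^*-u_0\|_1\le\|\sigma_0\|_1/(1-2\varepsilon)$. A change of norms gives the baseline $\Lambda_p(\mathcal T_N,\varepsilon)=O(N^{1-1/p})$.

## 3 DICTIONARIES

The results of this section are proved in Section B of the Supplement.

### 3.1 Fourier dictionaries

Define
$$
a(\varepsilon):=\frac2\pi\arcsin\frac{\varepsilon}{1-\varepsilon},\qquad 
\varepsilon_p:=\frac{\sin(\pi/2p)}{1+\sin(\pi/2p)} .
$$
Then $\varepsilon<\varepsilon_p$ is equivalent to $a(\varepsilon)<1/p$. In particular $\varepsilon_2=\sqrt2-1$ and $\varepsilon_3=1/3$.

**Theorem 3.1. (Sharp threshold)** *Let $\rho$ satisfy Assumption 2.1 and let $0\le\varepsilon<1/2$.*

*(i) For $1<p<\infty$, we have $\sup_N\Lambda_p(\mathcal T_N,\varepsilon)<\infty$ if and only if $\varepsilon<\varepsilon_p$. In that case the supremum is bounded in terms of $p$ and $\varepsilon$ only.*

*(ii) For $1<p\le\infty$, as $N\to\infty$,*
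$$
\Lambda_p(\mathcal T_N,\varepsilon)=N^{\max\{a(\varepsilon)-1/p,\;0\}+o(1)} .
$$

*Remark.* Take $\varepsilon=\omega=0$ and a deterministic output $y\in\mathsf L^p$ with $1<p<\infty$. The theorem says that every best $\mathsf L^1$ approximant $u^*\in\mathcal T_N$ of $y$ satisfies
$$
\|y-u^*\|_p\le C_p\inf_{u\in\mathcal T_N}\|y-u\|_p .
$$
This is a nonlinear counterpart of M. Riesz's theorem on Fourier partial sums.

At a minimizer, the expected derivative $s$ of the loss is bounded by one and orthogonal to the dictionary. Wherever the error is large, $s$ also has the sign of the error, with a margin $1-2\varepsilon$. The next result says that these properties limit the size of the error.

**Proposition 3.1. (Sign inequality)** *Let $1<p<\infty$, $0\le\varepsilon<\varepsilon_p$ and $\eta:=(\varepsilon_p-\varepsilon)/3$. Let $u\in\mathcal T_N$, and let $s,\sigma$ be measurable with $|s|\le1$ and $\sigma\ge0$. Suppose that*
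$$
\Big|\int sv\Big|\le\eta\|v\|_1\quad\text{for all }v\in\mathcal T_N,\qquad\qquad su\ge(1-2\varepsilon)|u|-\sigma\quad\text{a.e.}
$$
*Then $\|u\|_p\le C(p,\varepsilon)\|\sigma\|_p$.*

The idea is as follows. If $s\perp\mathcal T_N$ and $\tilde s$ is its conjugate function, then $u(s+i\tilde s)$ extends holomorphically to the unit disc. We show that, at distance much larger than $1/N$ from the circle and up to an error governed by $\sigma$, this extension lies in a sector of half-angle $\arcsin\frac{\varepsilon}{1-\varepsilon}$. The worst singularity in such a sector is $(1-z)^{-a(\varepsilon)}$, which is in $\mathsf L^p$ exactly when $a(\varepsilon)<1/p$. This singularity does occur.

**Proposition 3.2. (Extremal corruption)** *Let $0<\varepsilon<1/2$, $a=a(\varepsilon)$, $L=N+1$ and $Y(\theta)=\cos L\theta$. There is a bounded $Z$ satisfying Assumption 2.2 for which the absolute loss has a unique minimizer $u^*\in\mathcal T_N$. With $c=e^{-\pi}/(2\pi)$, it satisfies*
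$$
\|Y-u^*\|_p\ge c\Big(\int_{1/L}^1x^{-ap}\,\mathrm dx\Big)^{1/p}\quad(1\le p<\infty),\qquad \|Y-u^*\|_\infty\ge cL^{a}.
$$

At $\varepsilon=\sqrt2-1$ the MSE of this fit is at least $c^2\log L$, while the zero function has MSE $1/2$.

For logcosh, the additive term $\omega$ can be made to vanish with $\varepsilon$.

**Proposition 3.3. (Logcosh loss)** *For $\varepsilon<\sqrt2-1$ and every $\gamma>0$, the logcosh minimizer over $\mathcal T_N$ satisfies*
$$\mathcal E_2(u^*)\le C(\varepsilon)\Big(\inf_{\mathcal T_N}\mathcal E_2+\varepsilon/\gamma\Big).$$

On clean data, logcosh is thus within a universal factor of least squares for all $N$ and $\gamma$.

### 3.2 Other dictionaries

The square loss analysis of Bouche et al. (2021) sees a dictionary through its size, its Riesz constant and a uniform bound on its atoms. These quantities do not determine the price of robustness.

**Proposition 3.4.** *(i) Suppose that some projection onto $V$ has an integral kernel $\Pi(\theta,\theta')$ that is bounded by $Dd$ and vanishes when $\operatorname{dist}(\theta,\theta')>D/d$. Then $\Lambda_p(V,\varepsilon)\le C(D,\varepsilon)$ for all $\varepsilon<1/2$ and $1\le p\le\infty$.*

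*(ii) For every power of two $d\ge2$, there is an orthonormal dictionary of $d$ atoms bounded by $2$ whose span satisfies $\Lambda_2(V,0)\ge\sqrt d/4$.*

*Remark.* Part (i) applies to periodized Daubechies wavelets up to any given scale. The MSE threshold is therefore $1/2$ for wavelets and $\sqrt2-1$ for Fourier atoms. For general bounded orthonormal dictionaries, the baseline factor $d$ in the MSE cannot be improved.

## 4 FINITE SAMPLE ANALYSIS

Throughout this section $1<p<\infty$ and $\varepsilon<\varepsilon_p$, and constants depend only on $p$ and $\varepsilon$. The proofs are in Section C of the Supplement.

### 4.1 One partially observed function

Let $\theta_1,\dots,\theta_m$ be independent and uniform. Each index is placed in an outlier set $O$ with probability at most $\varepsilon$, independently of everything else.

**Proposition 4.1.** *Let $0<\delta<1$ and $m\ge CN\log(2N/\delta)$. With probability at least $1-\delta$, the following holds simultaneously for all $z\in\mathbb R^m$ and $u_0\in\mathcal T_N$. Every minimizer $\hat u\in\mathcal T_N$ of $\sum_j\rho(u(\theta_j)-z_j)$ satisfies*
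$$
\|\hat u-u_0\|_p\le C\Big(\frac1m\sum_{j\notin O}|z_j-u_0(\theta_j)|^p\Big)^{1/p}+C\omega .
$$

*Remark.* Take the absolute loss, any $\varepsilon<1/2$, and inlier errors bounded by one. Choosing $1/p$ just above $a(\varepsilon)$ gives $\|\hat u-u_0\|_\infty=O(N^b)$ for every $b>a(\varepsilon)$. The baseline exponent is $1$, whereas $a(0.1)\approx0.07$ and $a(1/3)=1/3$. Neither the threshold nor the exponent can be improved by taking $m$ large. The same statements hold for algebraic polynomials sampled from the arcsine law (Section C.1).

### 4.2 Kernel-based projection learning

Now let Assumption 2.2 hold conditionally on an input $X$, with $\mathbb E\|Y\|_1<\infty$. Write $\mathcal J_x$ and $\mathcal E_{p,x}$ for the conditional quantities. Let $\Phi$ map coefficients to their expansion on the orthonormal Fourier dictionary. Let $\mathcal H$ be the vector-valued RKHS of $k\mathsf I$, where $k$ is a measurable scalar kernel with separable RKHS and $k(x,x)\le1$.

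We observe $n$ i.i.d. examples $(x_i,(\theta_{ij},z_{ij})_{j\le m})$. Each triple $(x_i,\theta_{ij},z_{ij})$ has the law of $(X,\vartheta,Z(\vartheta))$, with $\vartheta$ uniform and independent of $(X,Z)$. The KPL estimator is
$$
\hat h:=\arg\min_{h\in\mathcal H}\ \frac1{nm}\sum_{i,j}\rho\big(\Phi h(x_i)(\theta_{ij})-z_{ij}\big)+\lambda\|h\|_{\mathcal H}^2 .
$$
Its regularization error is
$$
\mathcal A(\lambda):=\inf_{h\in\mathcal H}\big\{\mathbb E\mathcal J_X(\Phi h(X))+\lambda\|h\|^2_{\mathcal H}\big\}-\mathbb E\min_{\mathcal T_N}\mathcal J_X .
$$

**Proposition 4.2.** *For all $n,m\ge1$ and $\lambda>0$, with $X$ independent of the sample,*
$$
\mathbb E\,\mathcal E_{p,X}(\Phi\hat h(X))\le C\Big(\mathbb E\inf_{\mathcal T_N}\mathcal E_{p,X}+\omega\Big)+Cd^{1-1/p}\Big(\mathcal A(\lambda)+\frac d{\lambda n}\Big).
$$
*If the RKHS of $k$ is dense in $\mathsf L^1(\mathbb P_X)$, then $\mathcal A(\lambda)\to0$ as $\lambda\to0$.*

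For such kernels, the powers of $d$ only multiply terms that vanish when $\lambda\to0$ and $\lambda n\to\infty$.

## 5 RELATED WORKS

**Robust functional output regression.** Laforgue et al. (2020) and Lambert et al. (2022) develop Huber-type losses for function-valued kernel methods, with dual solvers and experiments. The $\mathsf L^1$ variant in the latter is an integral loss and satisfies Assumption 2.1 after normalization.

**Robust curve fitting.** The model of Section 4.1 comes from Arora and Khot (2003) and Guruswami and Zuckerman (2016). The closest work is that of Kane et al. (2017), extended to several variables by Arora et al. (2024). They bound the $\mathsf L^1$ error of a weighted $\ell^1$ polynomial regression for all $\varepsilon<1/2$, and lose $O(N^2)$ when passing to the uniform norm. In our setting their argument loses $O(N)$. We replace that exponent by the exact one, and we borrow their partition argument in Section C.1.

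Kane et al. also remove the loss altogether by an iterated median refinement. Our threshold is thus a property of robust risk minimization, not an information-theoretic limit. It differs from the threshold $0.239\ldots$ for $\ell^1$ regression with Gaussian designs (Dwork et al., 2007; Karmalkar and Price, 2019), where the adversary chooses which observations to corrupt.

**Best $\mathsf L^1$ approximation.** Brown and Lucier (1994) show that best $\mathsf L^1$ polynomial approximants of a fixed degree are near-best in $\mathsf L^p$ for $p<1$. Benyamini et al. (2012) and Nakatsukasa and Townsend (2021) study corruptions on sets whose measure shrinks with the degree. To our knowledge, the degree-free bound for $p>1$ is new even when $\varepsilon=0$.

**Analytic tools.** Describing sign functions orthogonal to polynomials through holomorphic functions is classical (Peherstorfer, 1979). So is the link between sectors and $\mathsf L^p$ bounds for conjugate functions (Pichorides, 1972). Lemma A.1 localizes the Bernstein–Szegő inequality using an interpolation formula from Boas (1954). Section B.2 uses a convexity criterion in the manner of Pólya and Sz.-Nagy. Proposition 3.4(i) adapts the localization technique of Nitsche and Schatz (1974).

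## 6 CONCLUSION

Robust training on a Fourier dictionary costs a bounded factor in MSE exactly when the outlier probability is below $\sqrt2-1$, and localized dictionaries tolerate more. The results are worst-case, and we have not optimized the constants or identified the $N^{o(1)}$ factor. The threshold for Fourier dictionaries in several variables remains open, as does the design of dictionary learning penalties that keep $\Lambda_2$ bounded.

# SUPPLEMENTARY MATERIAL

Section A collects inequalities for trigonometric polynomials, including the sector estimate. Sections B and C prove the statements of Sections 3 and 4.

## A SUPPORTING RESULTS

### A.1 Classical facts

We use the following results (DeVore and Lorentz, 1993, Chapter 4; Duren, 1970, Chapters 1, 3 and 4).

- **Bernstein and Nikolskii.** For $v\in\mathcal T_N$ and $1\le q\le p\le\infty$, we have $\|v'\|_p\le N\|v\|_p$ and $\|v\|_p\le CN^{1/q-1/p}\|v\|_q$.
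- **M. Riesz.** For $1<q<\infty$ and real $g$ with conjugate function $\tilde g$, we have $\|g+i\tilde g\|_q\le C_q\|g\|_q$.
- **Hardy.** The $\mathsf L^p$ means of a complex polynomial over the circles $|z|=r$ are nondecreasing in $r$.
- **Fejér–Riesz.** For a complex polynomial $Q$ and $1\le p<\infty$, we have $\int_{-1}^1|Q(r)|^p\,\mathrm dr\le\pi\|Q(e^{i\cdot})\|_p^p$.

For $h>0$ and $r=e^{-h}$, the Poisson kernel is
$$
P_h(\theta)=\frac{1-r^2}{|e^{i\theta}-r|^2}=\sum_{l\in\mathbb Z}\frac{2h}{h^2+(\theta+2\pi l)^2},
$$
and we write $P_hf(t)=\int P_h(t-\cdot)f$. Comparing terms of the series gives $|P_h'|\le P_h/h$, and $P_h\le MP_{Mh}$ for $M\ge1$.

In the rest of this section, $u\in\mathcal T_N$ is nonzero, $M\ge1$ and $h=M/N$. We set
$$
w:=u'/N,\qquad v_\beta:=u\cos\beta+w\sin\beta .
$$
We let $U$ be the polynomial of degree at most $2N$ with $U(e^{i\theta})=e^{iN\theta}u(\theta)$.

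### A.2 Three inequalities for polynomials

**Lemma A.1.** *For all real $\beta$, $P_h|v_\beta|\le\big(1+\frac3{2M}\big)P_h|u|$ pointwise.*

*Proof.* We may assume $\sin\beta\ne0$. Put $x_j=\beta+j\pi$ and $c_j=\sin^2\beta/x_j^2$ for $j\in\mathbb Z$.

The function $(\cos\beta+i\xi\sin\beta)e^{-i\beta\xi}$ on $[-1,1]$ equals one at both endpoints. Direct integration shows that its Fourier coefficient on $e^{i\pi j\xi}$ is $(-1)^jc_j$. Evaluating its Fourier series at $\xi=1$ and at $\xi=l/N$ for $|l|\le N$ gives
$$
\sum_jc_j=1,\qquad v_\beta(\theta)=\sum_j(-1)^jc_j\,u(\theta+x_j/N). \tag{2}
$$
Next,
$$
\frac1{x_j^2(z-x_j)}=\frac1{zx_j^2}+\frac1{z^2}\Big(\frac1{x_j}+\frac1{z-x_j}\Big).
$$
Summing with the partial fraction expansion of the cotangent yields
$$
\sum_j\frac{c_j}{z-x_j}=\frac1z+\frac{\sin^2\beta}{z^2}\big(\cot\beta+\cot(z-\beta)\big)=\frac1z+\frac{\sin\beta\,\sin z}{z^2\sin(z-\beta)} .
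$$
Take imaginary parts at $z=x+iM$, where $|\sin z/\sin(z-\beta)|\le\coth M\le3/2$. We obtain
$$
\sum_j\frac{c_jM}{M^2+(x-x_j)^2}\le\frac{M+3/2}{M^2+x^2}.
$$
Rescaling and periodizing gives $\sum_jc_jP_h(\theta-x_j/N)\le(1+\frac3{2M})P_h(\theta)$. Together with (2), this proves the lemma. ∎

**Lemma A.2.** *For $1<p<\infty$, $\delta>0$ and measurable $E\subset\Theta$,*
$$\|w\mathbf 1_E\|_p\le(p\delta)^{1/p}\|u\|_p+\delta^{-1}\|u\mathbf 1_E\|_p.$$

*Proof.* Let $S=\{|u|<\delta|w|\}$ and
$$
\Psi=|w|^{p-1}\operatorname{sign}(w)\,\max\{-\delta|w|,\min(u,\delta|w|)\}.
$$
This function is continuous and periodic, and it is differentiable outside a finite set. On $S$, we have $\Psi'=N|w|^p+(p-1)|w|^{p-2}uw'$. Off $S$, we have $|\Psi'|\le p\delta|w|^{p-1}|w'|$. So $\Psi$ is Lipschitz, and
$$
\Psi'\ge N|w|^p\mathbf 1_S-p\delta|w|^{p-1}|w'|\quad\text{a.e.}
$$
Since $\int\Psi'=0$, the inequalities of Hölder and Bernstein give $\int_S|w|^p\le p\delta\|u\|_p^p$. On $E\setminus S$ we use $|w|\le|u|/\delta$. ∎

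**Lemma A.3.** *For $1\le p<\infty$, $\|u\|_p\le e^2M\,\|P_h|u|\|_p$.*

*Proof.* Let $r=e^{-1/N}$. As $u$ is real, $|U(r^{-1}e^{it})|=r^{-2N}|U(re^{it})|$. Moreover
$$|U(re^{it})|\le P_{1/N}|u|(t)\le MP_h|u|(t).$$
By monotonicity of means, $\|u\|_p\le\|U(r^{-1}e^{i\cdot})\|_p$, and the claim follows. ∎

### A.3 The sector estimate

**Lemma A.4.** *Let $|s|\le1$, $s\perp\mathcal T_N$ and $0\le\varepsilon<1/2$. Set*
$$E=\{su<(1-2\varepsilon)|u|\},\qquad b=(|u|+|w|)\mathbf 1_E .$$
*There is a holomorphic function $H$ on the unit disc, with $H(0)=0$, such that for all real $t$ and $\beta$,*
$$
\operatorname{Re}\big[e^{-i\beta}H(e^{-h+it})\big]\ge\Big((1-\varepsilon)\cos\beta-\varepsilon-\frac3M\Big)P_h|u|(t)-2P_hb(t).
$$

*Proof.* Let $G(z)=2\sum_{l>N}\hat s(l)z^{l-N}$. This function is in the Hardy space $H^2$ and $G(0)=0$. Since $s\perp\mathcal T_N$, we have $s=\operatorname{Re}(z^NG)$ on the circle. Put $H=UG$ and $\zeta=e^{-h+it}$.

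We first compare $H(\zeta)$ with a Poisson average. On the circle, $z^Nu=U$ and $z^Nw=-iU+izU'/N$. As $v_\beta$ is real,
$$
sv_\beta=\operatorname{Re}\Big[e^{-i\beta}H+\frac{i\sin\beta}N\,zU'G\Big].
$$
The bracket is in $H^2$, so it is the Poisson integral of its boundary values. Therefore
$$
\big|P_h(sv_\beta)(t)-\operatorname{Re}[e^{-i\beta}H(\zeta)]\big|\le N^{-1}|\zeta U'(\zeta)|\,|G(\zeta)|. \tag{3}
$$
Cauchy's formula gives
$$
|\zeta U'(\zeta)|\le\frac{e^{-h}}{1-e^{-2h}}P_h|u|(t)\le\frac N{2M}P_h|u|(t).
$$
On the circle, $2z^{-N}s=G+\overline{z^{2N}G}$. Taking Poisson integrals gives $|G(\zeta)+\overline{\zeta^{2N}G(\zeta)}|\le2$, so $|G(\zeta)|\le2/(1-e^{-2M})\le3$. The right side of (3) is thus at most $\frac3{2M}P_h|u|(t)$.

We now bound the Poisson average from below. Almost everywhere, $|s-(1-\varepsilon)\operatorname{sign}u|\le\varepsilon+2\cdot\mathbf 1_E$. Hence
$$
sv_\beta\ge(1-\varepsilon)\Big(|u|\cos\beta+\frac{\sin\beta}N|u|'\Big)-\varepsilon|v_\beta|-2b .
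$$
Integration by parts gives $N^{-1}|P_h(|u|')|\le M^{-1}P_h|u|$. With Lemma A.1,
$$
P_h(sv_\beta)\ge\Big((1-\varepsilon)\cos\beta-\varepsilon-\frac{1-\varepsilon}M-\frac{3\varepsilon}{2M}\Big)P_h|u|-2P_hb .
$$
Since $1-\varepsilon+\frac32\varepsilon\le\frac32$, combining this with (3) proves the lemma. ∎

## B PROOFS FOR SECTION 3

### B.1 Proof of Proposition 3.1

We begin with the case of exact orthogonality.

**Proposition B.1.** *Let $1<p<\infty$ and $0\le\varepsilon<\varepsilon_p$. Let $u\in\mathcal T_N$, $|s|\le1$ and $s\perp\mathcal T_N$, and set $E=\{su<(1-2\varepsilon)|u|\}$. Then $\|u\|_p\le C(p,\varepsilon)\|u\mathbf 1_E\|_p$.*

*Proof.* Assume $u\ne0$ and let $p'=p/(p-1)$. The hypothesis on $\varepsilon$ reads $(1-\varepsilon)\cos\frac\pi{2p'}>\varepsilon$. We can therefore fix $\tau\in(1/p',1)$ with
$$
2\Delta:=(1-\varepsilon)\cos\frac{\pi\tau}2-\varepsilon>0 .
$$
Set $M=3/\Delta$, $h=M/N$ and $A=P_h|u|$. The function $g=A^{(p-1)/\tau}$ is smooth and strictly positive. Hence $K=(g+i\tilde g)^\tau$, with the principal branch, extends holomorphically to the disc and continuously to its closure. It satisfies
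$$
|\arg K|\le\frac{\pi\tau}2,\qquad|K|\ge A^{p-1},\qquad\|K\|_{p'}=\|g+i\tilde g\|_{\tau p'}^\tau\le C\|A\|_p^{p-1}.
$$
The last step is M. Riesz's theorem, which applies because $\tau p'>1$.

Let $H$ and $b$ be as in Lemma A.4. At each $t$, apply that lemma with $\beta=-\arg K(e^{it})$. Since $H(0)=0$, the mean value property gives
$$
0=\operatorname{Re}\int K(e^{it})H(e^{-h+it})\ge\int|K|\,(\Delta A-2P_hb).
$$
It follows that $\Delta\|A\|_p^p\le2\|K\|_{p'}\|b\|_p$, and so $\|A\|_p\le C\|b\|_p$. By Lemmas A.3 and A.2, for every $\delta>0$,
$$
\|u\|_p\le C_1\|b\|_p\le C_1(1+\delta^{-1})\|u\mathbf 1_E\|_p+C_1(p\delta)^{1/p}\|u\|_p ,
$$
where $C_1$ depends only on $p$ and $\varepsilon$. Choosing $\delta$ with $C_1(p\delta)^{1/p}=1/2$ completes the proof. ∎

Now take $s,u,\sigma$ as in Proposition 3.1. By the Hahn–Banach theorem there is $s_1$ with $|s_1|\le\eta$ and $s-s_1\perp\mathcal T_N$. Put $s_0=(s-s_1)/(1+\eta)$, so that $|s_0|\le1$. Wherever $\sigma\le2\eta|u|$,
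$$
s_0u\ge\frac{1-2\varepsilon-3\eta}{1+\eta}|u|\ge\big(1-2(\varepsilon+2\eta)\big)|u|.
$$
Apply Proposition B.1 to $s_0$ at level $\varepsilon+2\eta<\varepsilon_p$. On the corresponding set $E$ we have $|u|\le\sigma/(2\eta)$ a.e., which proves Proposition 3.1. ∎

### B.2 Proof of Proposition 3.2

Let $\alpha=\pi a/2\in(0,\pi/2)$, so that $(1-\varepsilon)\sin\alpha=\varepsilon$. We shift the zeros of $\cos L\theta$ in $(0,\pi)$ by $\alpha/L$:
$$
\theta_j=\frac{(j+\frac12)\pi+\alpha}L\quad(0\le j<L),\qquad R(\theta)=2^{L-1}\prod_{j=0}^{L-1}(\cos\theta-\cos\theta_j).
$$
The leading terms of $Y$ and $R$ agree, so $u^*:=Y-R$ belongs to $\mathcal T_N$. Write $s_\alpha=\operatorname{sign}R$, and define $s_{\pi/2}$ by the same formulas with $\pi/2$ in place of $\alpha$.

**Fourier coefficients.** For $1\le l\le N$ and $\xi=l/L$, a geometric sum gives
$$
\hat s_\alpha(l)=\frac2{\pi l}\sum_{j=0}^{L-1}(-1)^j\sin l\theta_j=\frac{\big(1-(-1)^{L+l}\big)\sin\alpha\xi}{\pi l\cos(\pi\xi/2)} .
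$$
Also $\hat s_\alpha(0)=\alpha(1-(-1)^L)/(\pi L)$. These formulas hold for $s_{\pi/2}$ too, and both functions are even. Therefore
$$
\hat s_\alpha(l)=\chi(l/L)\,\hat s_{\pi/2}(l)\quad(|l|\le N),\qquad\chi(\xi):=\frac{\sin\alpha\xi}{\sin(\pi\xi/2)} . \tag{4}
$$

**The multiplier.** Euler's product for the sine gives
$$
\chi(\xi)=a\prod_{j\ge1}\Big(1+(1-a^2)\frac{\xi^2}{4j^2-\xi^2}\Big).
$$
So $\chi$ has nonnegative Taylor coefficients, and it is even, positive and convex on $[-1,1]$. Expand $\chi(\xi)=\sum_jb_je^{i\pi j\xi}$ on that interval. Then $b_0>0$, and for $j\ne0$ two integrations by parts give
$$
(-1)^jb_j=\frac1{\pi^2j^2}\int_0^1\chi''(\xi)\big(1-(-1)^j\cos\pi j\xi\big)\,\mathrm d\xi\ge0 .
$$
Thus $\sum_j|b_j|=\chi(1)=\sin\alpha$. The function
$$
\mu(\theta):=\frac1{\sin\alpha}\sum_jb_j\,s_{\pi/2}(\theta+j\pi/L)
$$
satisfies $|\mu|\le1$, and by (4),
$$
(1-\varepsilon)s_\alpha-\varepsilon\mu\perp\mathcal T_N. \tag{5}
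$$

**The corruption.** Take $B>\|u^*\|_\infty$ and let $W(\theta)=B\operatorname{sign}(\Xi-\mu(\theta))$, with $\Xi$ uniform on $[-1,1]$. Then $\mathbb E\operatorname{sign}(W-u^*)=-\mu$. Independently of $\Xi$, let $Z=W$ with probability $\varepsilon$ and $Z=Y$ otherwise.

For $v\in\mathcal T_N$ we have, pointwise,
$$
|R-v|\ge|R|-s_\alpha v,\qquad\mathbb E|W-u^*-v|\ge\mathbb E|W-u^*|+\mu v .
$$
By (5), $\mathcal J(u^*+v)\ge\mathcal J(u^*)$ for the absolute loss. Equality forces $s_\alpha(R-v)\ge0$ a.e. Then $v$ vanishes at the $2N+2$ points $\pm\theta_j$, so $v=0$. Hence $u^*$ is the unique minimizer.

**Size of the residual.** Let $h\ge1/L$, $r=e^{-h}$ and $f(\varphi)=\sin\varphi/(\cosh h-\cos\varphi)$. Comparing the factorizations of $R$ and $\cos L\theta$ at $\theta=ih$ gives
$$
\log\frac{R(ih)}{\cosh Lh}=\sum_{j=0}^{L-1}\int_{\theta_j-\alpha/L}^{\theta_j}f(\varphi)\,\mathrm d\varphi .
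$$
On $[0,\pi]$, the function $f$ is nonnegative and unimodal with maximum $1/\sinh h$, so its total variation is at most $2/h$. The $j$-th interval of integration lies in $[j\pi/L,(j+1)\pi/L]$. The averages of $f$ over these two intervals differ by at most its variation on the larger one. Therefore
$$
\log\frac{R(ih)}{\cosh Lh}\ge\frac\alpha\pi\int_0^\pi f(\varphi)\,\mathrm d\varphi-\frac{2\alpha}{Lh}\ge a\log\frac{1+r}{1-r}-\pi .
$$
Let $Q$ be the polynomial with $Q(e^{i\theta})=e^{iL\theta}R(\theta)$. Since $1-1/L\le e^{-1/L}$, we have shown that
$$
Q(r)=e^{-Lh}R(ih)\ge\tfrac12e^{-\pi}(1-r)^{-a}\qquad(0<r\le1-1/L).
$$
The Fejér–Riesz inequality now gives the bound for $p<\infty$. The maximum principle at $r=1-1/L$ gives it for $p=\infty$. ∎

### B.3 Proof of Theorem 3.1

The next two lemmas hold for any finite-dimensional $V\subset\mathsf L^\infty$.

**Lemma B.1.** *Let $\eta\ge0$ and $u_0,u_1\in V$, and let $\bar u$ minimize $\mathcal J+\eta\|\cdot-u_1\|_1$ over $V$. There is a subgradient $s$ of $\mathcal J$ at $\bar u$, with $|s|\le1$, such that*
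$$
\Big|\int sv\Big|\le\eta\|v\|_1\quad(v\in V),\qquad s\,(\bar u-u_0)\ge(1-2\varepsilon)|\bar u-u_0|-\sigma_0\quad\text{a.e.}
$$
*Moreover $\|\sigma_0\|_p\le2\mathcal E_p(u_0)+\omega$.*

*Proof.* The functional $\mathcal J$ is convex and 1-Lipschitz on $\mathsf L^1$. By the subdifferential sum rule, there are $s\in\partial\mathcal J(\bar u)$ and $s_1$ with $|s|\le1$, $|s_1|\le\eta$ and $s+s_1\perp V$. This gives the first claim.

For measurable $S\subset\Theta$, apply the subgradient inequality to $\bar u-(\bar u-u_0)\mathbf 1_S$. This gives
$$
\int_Ss\,(\bar u-u_0)\ge\int_S\mathbb E[\rho(\bar u-Z)-\rho(u_0-Z)].
$$
As $S$ is arbitrary, (1) gives the second claim. The last one is Jensen's inequality. ∎

**Lemma B.2.** *Let $Y,Z$ be bounded and satisfy Assumption 2.2, and suppose that the absolute loss has a unique minimizer $u^*\in V$. Then for every $\rho$ satisfying Assumption 2.1, $\mathcal E_p(u^*)\le\Lambda_p(V,\varepsilon)\inf_V\mathcal E_p$.*

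*Proof.* Let $\kappa u_\kappa$ be a minimizer for the loss $\rho$ and the pair $(\kappa Y,\kappa Z)$. By Assumption 2.1, $u_\kappa$ minimizes the coercive function $u\mapsto\mathbb E\|u-Z\|_1$ on $V$ to within $\omega/\kappa$. Hence $u_\kappa\to u^*$ as $\kappa\to\infty$. Divide the inequality of Definition 2.1 by $\kappa$ and pass to the limit. ∎

**Upper bounds.** Let $1<q<\infty$ with $a(\varepsilon)<1/q$. Lemma B.1 with $\eta=0$ and Proposition 3.1 give, for all $u_0\in\mathcal T_N$,
$$
\|u^*-u_0\|_q\le C(q,\varepsilon)\big(\mathcal E_q(u_0)+\omega\big).
$$
For $p\ge q$ we have $\mathcal E_q\le\mathcal E_p$, so Nikolskii's inequality and the triangle inequality give
$$\Lambda_p(\mathcal T_N,\varepsilon)\le C(q,\varepsilon)N^{1/q-1/p}.$$
If $a(\varepsilon)<1/p$, take $q=p$. Otherwise let $1/q$ decrease to $a(\varepsilon)$.

**Lower bounds.** Taking $Y=Z=\kappa\cos L\theta$ with $\kappa\to\infty$ shows that $\Lambda_p\ge1$. This settles all cases where the exponent in (ii) is zero.

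For $\varepsilon>0$, the pair in Proposition 3.2 has $\inf_{\mathcal T_N}\mathcal E_p\le1$. By Lemma B.2, the lower bounds of that proposition are lower bounds for $\Lambda_p$. They are of order $(\log N)^{1/p}$ when $a=1/p$, and of order $N^{a-1/p}$ when $a>1/p$. This proves (i) and (ii). ∎

### B.4 Proof of Proposition 3.3

Fix $u_0\in\mathcal T_N$, and put $u=u^*-u_0$, $\bar e=\mathbb E|Y-u_0|$ and $u_\gamma=\min(|u|,1/\gamma)$. The subgradient in Lemma B.1 with $\eta=0$ is $s=\mathbb E\tanh(\gamma(u^*-Z))$.

Since also $su\ge-|u|$, Proposition 3.1 applies with $\sigma=\min(2|u|,\sigma_0)\le2\bar e+2u_\gamma$. Thus
$$\|u\|_2\le C(\|\bar e\|_2+\|u_\gamma\|_2).$$

Next, $|s-\tanh(\gamma u)|\le\gamma\bar e+2\varepsilon$ and $\int su=0$. Using $\min(x,1)^2\le2x\tanh x$ for $x\ge0$, we get
$$
\|u_\gamma\|_2^2\le\frac2\gamma\int u\tanh(\gamma u)\le2\|u\|_2\Big(\|\bar e\|_2+\frac{2\varepsilon}\gamma\Big).
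$$
The two bounds and the arithmetic–geometric mean inequality give $\|u\|_2\le C(\|\bar e\|_2+\varepsilon/\gamma)$. Finally $\|\bar e\|_2\le\mathcal E_2(u_0)$, and the triangle inequality concludes. ∎

### B.5 Proof of Proposition 3.4

**(i)** Fix $u_0\in V$, let $u=u^*-u_0$, and take $s\perp V$ from Lemma B.1 with $\eta=0$. Choose $\nu>0$ with $D^2(e^{\nu D}-1)\le(1-2\varepsilon)/2$. For $t\in\Theta$, set $g_t(\theta)=\exp(-\nu d\operatorname{dist}(\theta,t))$. As $\Pi u=u$,
$$
\big(\Pi(g_tu)-g_tu\big)(\theta)=\int\Pi(\theta,\cdot)\,\big(g_t-g_t(\theta)\big)\,u .
$$
By the assumptions on the kernel, this function has $\mathsf L^1$ norm at most $D^2(e^{\nu D}-1)\int g_t|u|$. Therefore
$$
0=\int s\,\Pi(g_tu)\ge\frac{1-2\varepsilon}2\int g_t|u|-\int g_t\sigma_0 .
$$
It follows that, for almost every $t$,
$$|u(t)|=|\Pi u(t)|\le De^{\nu D}d\int g_t|u|\le Cd\int g_t\sigma_0 .$$
Since $d\int g_t\le1/(\pi\nu)$, Young's inequality gives $\|u\|_p\le C\|\sigma_0\|_p$, as required.

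**(ii)** Split $\Theta$ into equal arcs $I_1,\dots,I_d$. Let $y$ vanish on $I_1$, and on each other arc let it equal $1$ on one half and $-1$ on the other. Put $f=y+\frac d4\mathbf 1_{I_1}$, and let $V$ be spanned by the orthogonal functions $f,\mathbf 1_{I_2},\dots,\mathbf 1_{I_d}$.

After normalization these functions are bounded by $\sqrt d$, and at most two are nonzero at any point. Mixing them by an orthogonal matrix with entries $\pm d^{-1/2}$ gives an orthonormal basis of $V$ bounded by $2$.

For $Y=Z=y$,
$$
\Big\|tf+\sum_{j\ge2}c_j\mathbf 1_{I_j}-y\Big\|_1=\frac{|t|}4+\frac1d\sum_{j\ge2}\max(|1-t|,|c_j|).
$$
The unique minimizer is $t=1$, $c=0$, so $u^*=f$. As $\|f-y\|_2=\sqrt d/4$ and $\|y\|_2\le1$, Lemma B.2 concludes. ∎

## C PROOFS FOR SECTION 4

### C.1 Proof of Proposition 4.1

Let $\varepsilon'=(\varepsilon+\varepsilon_p)/2$, and let $\eta$ and $C_0$ be the constants of Proposition 3.1 at level $\varepsilon'$. Fix $0<\nu\le1/2$ with $14\nu\le\eta$ and $4\pi\nu C_0\le1/2$. Split $\Theta$ into $T=\lceil N/\nu\rceil$ equal arcs, one of which starts at $0$. Let $m_I$ be the number of locations in the arc $I$.

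**A good event.** Consider the event that every arc satisfies $|Tm_I/m-1|\le\nu$ and contains at most $\varepsilon'm_I$ outliers. By the Chernoff and Hoeffding bounds, it fails with probability at most
$$
T\big(2e^{-\nu^2m/(3T)}+e^{-(\varepsilon'-\varepsilon)^2m/T}\big).
$$
This is at most $\delta$ under the stated condition on $m$. The rest of the proof is deterministic on this event.

For $v\in\mathcal T_N$, let $\operatorname{osc}v$ be the step function equal on each arc to the oscillation of $v$ there. The inequalities of Jensen and Bernstein give $\|\operatorname{osc}v\|_q\le2\pi\nu\|v\|_q$ for $q\ge1$.

**Approximate orthogonality.** By optimality there are $\psi_j\in\partial\rho(\hat u(\theta_j)-z_j)\subset[-1,1]$ with $\sum_j\psi_jv(\theta_j)=0$ for all $v\in\mathcal T_N$. On each arc $I$, set $s=m_I^{-1}\sum_{\theta_j\in I}\psi_j$.

The integral $\int sv$ differs from $\sum_I(Tm_I)^{-1}\sum_{\theta_j\in I}\psi_jv(\theta_j)$ by at most $\|\operatorname{osc}v\|_1$. Replacing the weights $(Tm_I)^{-1}$ by $1/m$ makes this sum zero, and changes each weight by at most $\nu/(Tm_I)$. Hence
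$$
\Big|\int sv\Big|\le\|\operatorname{osc}v\|_1+\nu\big(\|v\|_1+\|\operatorname{osc}v\|_1\big)\le14\nu\|v\|_1\le\eta\|v\|_1 .
$$

**Sign condition.** Put $u=\hat u-u_0$ and $e_j=z_j-u_0(\theta_j)$. Convexity gives
$$
\psi_ju(\theta_j)\ge\rho(u(\theta_j)-e_j)-\rho(-e_j)\ge|u(\theta_j)|-2|e_j|-\omega .
$$
We use this for inliers, and $|\psi_j|\le1$ for outliers. Averaging within each arc gives
$$
su\ge(1-2\varepsilon')|u|-2\operatorname{osc}u-2\bar e-\omega,
$$
where $\bar e=m_I^{-1}\sum_{\theta_j\in I,\,j\notin O}|e_j|$ on $I$. Proposition 3.1 then yields
$$\|u\|_p\le\tfrac12\|u\|_p+C_0(2\|\bar e\|_p+\omega).$$
By Jensen's inequality, $\|\bar e\|_p^p\le\frac2m\sum_{j\notin O}|e_j|^p$, which finishes the proof. ∎

**Sharpness.** Let the outlier probability be exactly $\varepsilon$, and take $u_0=0$. Give the inliers the values $\cos L\theta_j$, and give the outliers the values of independent copies of the function $W$ from Section B.2. As $m\to\infty$, the empirical absolute risk converges almost surely to the population one, locally uniformly on $\mathcal T_N$. By convexity and uniqueness, $\hat u\to u^*$. The inlier errors are bounded by one, while $\|u^*\|_p\ge\|R\|_p-1$. The lower bounds of Proposition 3.2 therefore carry over.

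**Algebraic polynomials.** The substitution $x=\cos\theta$ identifies algebraic polynomials of degree at most $N$ with the even elements of $\mathcal T_N$, and the arcsine law with the uniform one. By convexity, a minimizer among even polynomials is also a minimizer over $\mathcal T_N$ for the mirrored sample $(\pm\theta_j,z_j)$. The partition is symmetric, so the mirrored sample satisfies the good event whenever the original one does. This transfers the upper bound. The lower bound transfers because $u^*$ in Section B.2 is even.

### C.2 Proof of Proposition 4.2

Fix an input, take $u_0,u_1\in\mathcal T_N$, and let $\eta$ be as in Proposition 3.1. Let $\bar u$ minimize $\mathcal J+\eta\|\cdot-u_1\|_1$ over $\mathcal T_N$. Comparing its objective with that of $u_1$ gives
$$\eta\|\bar u-u_1\|_1\le\mathcal J(u_1)-\min_{\mathcal T_N}\mathcal J .$$
Lemma B.1 and Proposition 3.1 give $\|\bar u-u_0\|_p\le C(\mathcal E_p(u_0)+\omega)$. By the triangle and Nikolskii inequalities,
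$$
\mathcal E_p(u_1)\le C\Big(\inf_{\mathcal T_N}\mathcal E_p+\omega\Big)+Cd^{1-1/p}\Big(\mathcal J(u_1)-\min_{\mathcal T_N}\mathcal J\Big). \tag{6}
$$

We now use the stability bound for regularized risk minimization (Bousquet and Elisseeff, 2002; Shalev-Shwartz and Ben-David, 2014, Chapter 13). Suppose that the loss of each example is convex and $\ell$-Lipschitz on a Hilbert space, and that the penalty is $\lambda\|h\|^2$. Then the expected risk of the minimizer exceeds the infimum of the penalized population risk by at most $2\ell^2/(\lambda n)$.

Here the squared atoms sum to $d$, so $|\Phi h(x)(\theta)|\le\sqrt d\,\|h\|_{\mathcal H}$ and we can take $\ell=\sqrt d$. Subtracting $\rho(-z_{ij})$ from each term makes the loss integrable without changing $\hat h$. Therefore
$$
\mathbb E\Big[\mathcal J_X(\Phi\hat h(X))-\min_{\mathcal T_N}\mathcal J_X\Big]\le\mathcal A(\lambda)+\frac{2d}{\lambda n}.
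$$
Taking $u_1=\Phi\hat h(X)$ in (6) and integrating proves the bound.

For the last claim, choose minimizers $u_x^*$ measurably in $x$. By (1) with $u_0=0$,
$$
\|u^*_x\|_1\le\frac{2\,\mathbb E[\|Y\|_1\mid X=x]+\omega}{1-2\varepsilon},
$$
so the coefficients of $u_x^*$ are integrable in $x$. By density they can be approximated in $\mathsf L^1(\mathbb P_X)$ by an element of $\mathcal H$. Since each $\mathcal J_x$ is 1-Lipschitz on $\mathsf L^1(\Theta)$, it follows that $\mathcal A(\lambda)\to0$ as $\lambda\to0$. ∎
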